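\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\bigskip}

\newcommand{\load}{\mathit{load}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\guard}{\mathit{guard}}
\newcommand{\seal}{\mathit{seal}}
\newcommand{\run}{\mathit{run}}
\newcommand{\ready}{\mathit{ready}}
\newcommand{\last}{\mathit{last}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\WF}{\mathit{WF}}

\begin{document}

\title{\Large\bf Global SLS-Resolution with Loop Cutting Alone Captures
Polynomial Time on Ordered Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear procedures for the well-founded semantics use loop cutting to remove
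infinite derivations and tabling to remove redundant ones. We show that, after a
program transformation, loop cutting can do both jobs. For every polynomial-time
query on ordered databases there is a function-free program whose true atoms are
the answers to the query, and whose search tree under the left-most rule has
polynomial size, with no tables and no answer iteration. The loop check compares a
subgoal with all of its ancestors, including those beyond a negation, and the
program leaves non-answers undefined. Both features are necessary unless
$\mathrm{P}=\mathrm{NC}$: for function-free programs with ground calls, table-free
trees of polynomial size under any computation rule put the query in
$\mathrm{AC}^2$ if loops are detected as in SLTNF-resolution, or if the answers are
two-valued. Finally, when input facts may be undefined, we prove an unconditional
exponential lower bound on these trees for every ground program that is equivalent
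to the path systems program. It holds even with tables of true and false atoms.
\end{abstract}

\section{Introduction}

The well-founded semantics \cite{VRS91} makes every ground atom of a logic program
true, false or undefined. For a fixed function-free program these values can be
computed in time polynomial in the size of the database. The top-down counterpart
of the semantics is {\em Global SLS-resolution} \cite{Prz89,Ross92}. Like Prolog it
is {\em linear}: it explores a tree of goals and needs only a stack. Also like
Prolog, it may run into infinite loops, and it may solve the same subgoal
exponentially often.

Two mechanisms are used against these defects. {\em Loop cutting} \cite{VG89,BAK91}
stops a derivation when a subgoal repeats one of its ancestors. It inspects only
the stack, and it forgets a subgoal as soon as that subgoal is solved.
{\em Tabling} \cite{TS86} keeps the answers of solved subgoals for later use.
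SLG-resolution \cite{CW96} obtains polynomial time by tabling, but gives up
linearity. SLT-resolution \cite{SLT} and SLTNF-resolution \cite{SLTNF} stay linear
by combining loop cutting with tables, which they fill by repeated evaluation. In
all this work it is the tables that are expected to remove redundant computations.

The two linear procedures differ in what they regard as a loop. SLT-resolution
compares a subgoal with all of its ancestors, even when negations lie in between.
We call this {\em wide} cutting. Shen, You and Yuan introduced SLTNF-resolution
partly to make this test cheaper. It compares a positive subgoal only with the
ancestors in its own tree, and a negative subgoal only with the roots of the
enclosing trees. We call this {\em narrow} cutting. When subgoals are ground, both
tests lead to the well-founded model, so the choice appears to be a matter of
implementation.

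This raises a basic question: are the tables needed at all? For a given program
they may be, as the clauses $p_{i+1}\leftarrow p_i,p_i$ show. But another program
might define the same query and be evaluated quickly by loop cutting alone. Without
any loop check this is unlikely, because recursion trees of polynomial size can be
evaluated by fast parallel algorithms \cite{Ruz80,UVG88}. One might expect the same
with a loop check. The check never reports an earlier result, and the value of a
query is its well-founded value whether or not any loop is cut.

In this paper we show that the answer depends on the ancestor relation. Our trees
have {\em ground calls}: apart from lookups of database facts, every selected
subgoal is ground. We prove three results.

\begin{enumerate}
\item {\em Wide cutting can replace tabling} (Theorem~\ref{main}). For every
polynomial-time query on ordered databases there is a function-free program that
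makes the answers true and the non-answers undefined, and whose tree under the
left-most rule with wide cutting has polynomial size. In particular, the
well-founded model of any function-free program over an ordered database can be
read off such trees (Corollary~\ref{cor-main}).

\item {\em Narrow cutting cannot, unless $\mathrm{P}=\mathrm{NC}$}
(Theorem~\ref{parallel}). If a function-free program has table-free trees of
polynomial size with narrow cutting, under any computation rule, then its query is
in $\mathrm{AC}^2$. The same holds with wide cutting if the query atom is never
undefined. Thus the loops that SLTNF-resolution does not look for are the ones that
make the first result possible.

\item {\em Undefined facts defeat both} (Theorem~\ref{undefined}). If input facts
may be undefined, every ground program that agrees with the path systems program on
$m$ points needs trees of size $2^{m^{\Omega(1)}}$. This holds without any
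complexity assumption, for either form of cutting and any computation rule, even if
true and false atoms can be looked up in a table.
\end{enumerate}

The first result concerns what is possible in principle. The transformed program
simulates a circuit, so it is not goal-directed, and its polynomial is large.

Section 2 defines the trees and proves them correct. Section 3 gives the
transformation, and Section 4 proves the two limitations. Section 5 discusses
related work, and Section 6 lists some open questions.

\section{Preliminaries and Loop Cutting}

A {\em program} is a finite set of function-free clauses
$A\leftarrow L_1,\ldots,L_r$, where $A$ is an atom and the $L_i$ are literals.
Predicates that occur in heads are {\em intensional}, and the others are
{\em extensional}. A {\em database} $D$ consists of a domain of $N$ elements and a
set of ground extensional facts, which includes $\dom(a)$ for every element $a$. It
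is {\em ordered} if $N\geq 2$ and a distinguished predicate is a linear order of
the domain. We assume that programs have no constants, since a constant can be
replaced by a relation with one element. A {\em ground clause} is a fact of $D$ or
an instance of a program clause over the domain. A {\em ground program} is one
whose atoms are propositions.

\begin{definition}
{\em
A {\em proof} of a ground atom $A$ is a finite tree of ground literals with root
$A$. The children of an atom form the body of a ground clause with that head, and
negative literals are leaves. The {\em size} of a proof is its number of nodes. A
proof is {\em tight} if no atom occurs twice on a path.
}
\end{definition}

Cutting out repetitions makes any proof tight without adding nodes or negative
leaves.

\begin{definition}
\label{phi}
{\em
Let $s$ be a positive integer or $\infty$, and let $I$ be a set of ground literals.
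The set $\Phi_s(I)$ contains
\begin{itemize}
\item $A$, if some proof of $A$ of size at most $s$ has all its negative leaves in
$I$;
\item $\neg A$, if every proof of $A$ of size at most $s$ has a negative leaf
$\neg C$ with $C\in I$.
\end{itemize}
Put $I_0=\emptyset$ and $I_{k+1}=\Phi_s(I_k)$, and let $W_s=\bigcup_k I_k$. The
{\em $s$-level} of $A$ is the least $k$ such that $I_k$ contains $A$ or $\neg A$.
It is $\infty$ if there is no such $k$.
}
\end{definition}

The operator $\Phi_s$ is monotone, so $W_s$ is its least fixpoint. By induction on
$k$, no $I_k$ contains both $A$ and $\neg A$. For $s=\infty$ the construction is the
alternating fixpoint \cite{VG93}, so $W_\infty$ is the well-founded model $\WF$.
The words {\em true}, {\em false} and {\em undefined}, applied to atoms, refer to
this model, and {\em level} means $\infty$-level. Finite values of $s$ are used
only in Section 4. We need two facts about levels.

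\begin{description}
\item[(L1)] Every true atom has a tight proof in which all atoms are true, levels do
not increase along paths, and each negative leaf $\neg C$ has $C$ false and of
smaller level than the parent of the leaf.
\item[(L2)] If $B$ is false and has level $k$, then the body of every ground clause
for $B$ contains a false atom of level at most $k$, or a literal $\neg C$ with $C$
true and of level less than $k$.
\end{description}

For (L1), give a true atom of level $k$ the top clause of a proof of least height
among those whose negative leaves are in $I_{k-1}$, and continue with its body
atoms. The pair consisting of the level and this height decreases lexicographically
along every path. For (L2), a clause with no such literal would yield a proof of
$B$ that has no leaf $\neg C$ with $C\in I_{k-1}$.

We now define the search trees. Every subgoal carries a {\em history}, which is a
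sequence of atoms and marks $\sharp$. The atoms are its ancestors, and each mark
records a negation. An atom that occurs after the last mark (or anywhere, if there
is no mark) is a {\em near ancestor}. One that occurs before the last mark is a
{\em far ancestor}. An atom at the start of the history or directly after a mark is
a {\em root ancestor}. Following \cite{SLT,SLTNF}, a goal may also contain a symbol
$u^*$, which is never selected and of which one copy is kept.

\begin{definition}[LC-trees]
\label{lc}
{\em
Let $A$ be a ground atom, and let $h$ be a history that is empty or ends with
$\sharp$. An {\em LC-tree} (loop cutting tree) $T(A,h)$ has at its root the goal
$\leftarrow A$, where $A$ has history $h$. Its nodes are treated as follows.
\begin{enumerate}
\item A node with the empty goal is a {\em success leaf}, and one with the goal
$\leftarrow u^*$ is an {\em undefined leaf}. Both are called {\em exits}.

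\item Suppose that a positive subgoal $B$ with history $g$ is selected.
\begin{enumerate}
\item If $B$ is a near ancestor in $g$, the node is a {\em failure leaf}.
\item Otherwise, if the following condition holds, the node has one child, in which
$B$ is replaced by $u^*$.\\
{\em Wide cutting:} $B$ is a far ancestor in $g$.\\
{\em Narrow cutting:} the node is the root of its tree, and $B$ is a root ancestor
in $g$.
\item Otherwise the children are the resolvents on $B$ with the program clauses and
the facts. The new subgoals have history $gB$, and the old ones keep their
histories. If there is no resolvent, the node is a failure leaf.
\end{enumerate}

\item Suppose that a negative subgoal $\neg B$ with history $g$ is selected. We build
a {\em subsidiary tree} $T(B,g\sharp)$. If it is successful, the node is a failure
leaf. Otherwise the node has one child, in which $\neg B$ is deleted if the
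subsidiary tree is failed, and is replaced by $u^*$ if it is undefined.
\end{enumerate}
A tree is {\em successful} if it has a success leaf, {\em failed} if it has no
exit, and {\em undefined} otherwise. The {\em generalized LC-tree} for $A$ consists
of the {\em top tree}, which has root $A$ and empty history, and all the trees below
it. Its {\em size} is its total number of nodes.
}
\end{definition}

One form of cutting is used throughout a generalized tree, which is accordingly
called {\em wide} or {\em narrow}. The {\em computation rule} may select any
subgoal at each node. We consider only trees with {\em ground calls}, in which
every selected subgoal is ground unless it is positive and extensional.

A narrow tree is an SLTNF-tree in which the tables are removed and loop leaves
count as failures. (SLTNF-resolution makes the test of rule 2(b) just before it
opens the subsidiary tree.) Trees of both kinds are finite. In a history, the root
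ancestors are distinct, and so are the atoms between consecutive marks. Histories
therefore have bounded length, and every step replaces a subgoal by finitely many
subgoals with longer histories.

\begin{example}
{\em
Consider the clauses $a\leftarrow b$, $\;b\leftarrow\neg c$ and $c\leftarrow b$,
with the top goal $\leftarrow a$. In the tree for $c$, the subgoal $b$ has history
$a\,b\,\sharp\,c$. Wide cutting replaces it by $u^*$ at once. Narrow cutting resolves
it again, and stops only when a second tree for $c$ is opened. The top tree is
undefined in both cases.
}
\end{example}

\begin{lemma}
\label{branches}
Let $T(A,h)$ belong to a generalized LC-tree of size at most $s$.
\begin{enumerate}
\item A branch that ends at an exit and does not use rule 2(b) yields a proof of $A$
of size at most $s$. Its negative leaves are the negative subgoals selected on the
branch.
\item Every tight proof $\pi$ of $A$ is {\em followed} by a branch, which resolves
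atoms with the clauses used in $\pi$ and skips the subproof of any atom replaced by
$u^*$. This branch ends at an exit, unless it selects a negative leaf of $\pi$ whose
subsidiary tree is successful.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Every subgoal on the branch is eventually selected. It is then ground, or it is
unified with a fact. The clause instances used on the branch thus form a proof with
one node for each selection.

(2) We keep the invariant that the current goal, apart from $u^*$, has a ground
instance consisting of the nodes of $\pi$ that have been reached but not yet
selected. The appropriate resolvent preserves this invariant. A selected
intensional atom is ground, so it equals its node in $\pi$, and its history is $h$
followed by the atoms above that node. Since $\pi$ is tight, rule 2(a) never
applies. Hence only rule 3 can produce a failure leaf.
\end{proof}

The {\em verdict} of a tree $T(A,h)$ is the literal $A$ if the tree is successful,
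and $\neg A$ if it is failed. An undefined tree has no verdict.

\begin{lemma}
\label{step}
Let $T$ belong to a generalized LC-tree of size at most $s$, where $s\leq\infty$.
Let $J$ be the set of verdicts of the subsidiary trees opened at nodes of $T$. If
$T$ has a verdict, then it lies in $\Phi_s(J)$.
\end{lemma}

\begin{proof}
Let $A$ be the root atom. A branch to a success leaf introduces no $u^*$. So it does
not use rule 2(b), and its negative subgoals are all in $J$.
Lemma~\ref{branches}(1) gives $A\in\Phi_s(J)$. If $\neg A\notin\Phi_s(J)$, then $A$
has a tight proof that has no leaf $\neg C$ with $C\in J$. By
Lemma~\ref{branches}(2) the tree has an exit, so it is not failed.
\end{proof}

\begin{theorem}
\label{correct}
With wide or narrow cutting, and under any computation rule that gives ground calls,
the top tree for $A$ is successful, failed or undefined according as $A$ is true,
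false or undefined.
\end{theorem}

\begin{proof}
Since $\Phi_\infty(\WF)=\WF$, Lemma~\ref{step} and induction over subsidiary trees
show that every verdict lies in $\WF$. For the converse we prove the following by
induction on the level of $A$: if $A$ has finite level, and every atom of $h$ has
greater level than $A$, then $T(A,h)$ has a verdict. The top tree satisfies the
condition on $h$ trivially.

Suppose that $A$ is true, and follow the proof given by (L1). Its atoms have level
at most that of $A$, so they do not occur in $h$, and rule 2(b) never applies. When
a leaf $\neg C$ is selected, every atom in its history has greater level than $C$.
By induction its subsidiary tree has a verdict, which must be $\neg C$. So the
branch ends at a success leaf.

Suppose that $A$ is false and that some branch ends at an exit. Put $B_0=A$. Assume
that $B_i$ is a false subgoal on this branch whose level is at most that of $A$.
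Rule 2(b) does not apply to $B_i$, and the branch does not fail, so $B_i$ is
resolved with some ground clause. By (L2), this clause either contains a false atom
$B_{i+1}$ of no greater level, or it contains a literal $\neg C$ with $C$ true and of
smaller level than $B_i$. The branch is finite, so the second case occurs for some
$i$. The history of $\neg C$ is then $hB_0\cdots B_i$, and all its atoms have greater
level than $C$. By induction the subsidiary tree for $C$ is successful. So the
branch fails, a contradiction.
\end{proof}

The restriction to ground calls matters. Without it, cutting a loop can lose
answers, and tables of true answers do not always restore them.

\begin{example}
{\em
Consider the facts $e(a,c)$ and $b(c)$ and the clauses
\[
\begin{array}{lll}
t\leftarrow\neg q, & q\leftarrow p(X),b(X), & r\leftarrow\neg r,\\
p(X)\leftarrow p(Y),e(Y,X),\qquad & p(a)\leftarrow\neg r. &
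\end{array}
\]
The atoms $p(a)$, $p(c)$, $q$ and $t$ are all undefined. Under the left-most rule,
the SLTNF-tree for $q$ has one loop leaf, below $p(Y)$, and one failure leaf, at
$b(a),u^*$. No answer is found for $p(X)$, so the finite failure rule of
\cite{SLTNF} lets $\neg q$ succeed and reports $t$ as true. For this reason we do not
use the correctness theorem stated there.
}
\end{example}

\section{Polynomial-Time Resolution without Tables}

In this section we use wide cutting and the left-most computation rule. We first
evaluate a Boolean circuit with a ground program, and then make the construction
uniform.

\begin{definition}
{\em
A {\em circuit} has gates $1,\ldots,n$, where $n\geq 2$, and a designated output
gate $o$. Each gate is a constant or the NAND of two earlier gates. A {\em claim} is
a pair $c=(l,b)$, where $l$ is a gate and $b\in\{0,1\}$, and $\bar c=(l,1-b)$. The
claim is {\em right} if gate $l$ has value $b$, and {\em wrong} otherwise. We write
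$r_l$ and $w_l$ for the right and the wrong claim about gate $l$.

A {\em support} of a claim is a list of claims. If $l$ is the constant $b$, then
$(l,b)$ has the empty list as its only support, and $(l,1-b)$ has no support. If $l$
is the NAND of $l'$ and $l''$, the supports of $(l,b)$ are the lists
$(l',b'),(l'',b'')$ with $\mathrm{NAND}(b',b'')=b$.
}
\end{definition}

A claim has at most three supports. We shall use the following property repeatedly.
\begin{description}
\item[(S)] A right claim has exactly one support that consists only of right claims.
A wrong claim has none.
\end{description}

The idea is to use the ancestors as a memory. A far ancestor lets a derivation
continue, and a near ancestor stops it, each in one step. So we store a right claim
by calling an atom for it and carrying out the rest of the computation beneath that
atom, beyond a negation.

The difficulty is to reject a wrong claim. Its atom has to fail, and nothing stored
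beyond a negation can make it fail. We therefore {\em replay} the circuit inside one
tree. The replay passes through the wrong claim of each gate in turn, and so makes
all wrong claims near ancestors. It tells them from the right claims because the
right ones are already far ancestors. A replay cannot remember which claim it was
asked to test, so each claim gets its own copy of the memory. A copy is filled with
the help of replays of earlier copies. It is then {\em sealed}, so that its own
replay will not start any others.

For an atom $B$, let $\langle B\rangle$ denote the literal $\neg B'$, where $B'$ is a
new atom with the single clause $B'\leftarrow\neg B$. For a support $S$, let
$\mem_\tau(S)$ denote the list of the atoms $\mem_\tau(d)$ for $d$ in $S$. We order
the claims as $(1,0),(1,1),(2,0),\ldots,(n,1)$.

\begin{definition}
\label{program}
{\em
The ground program of a circuit has the following clauses for every claim
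$\tau=(j,b)$, every gate $l<j$, and both claims $c$ about $l$.
\[
\begin{array}{lrcl}
C_1 & \load_\tau(l) &\leftarrow& \mem_\tau(c)\\
C_2 & \mem_\tau(c) &\leftarrow& \guard_\tau(c),\ \mem_\tau(S),\
      \langle\load_\tau(l+1)\rangle\\
C_3 & \mem_\tau(c) &\leftarrow& \ready_\tau(1),\ \run_\tau(l+1)\\
C_4 & \guard_\tau(c) &\leftarrow& \run_c(1)\\
C_5 & \guard_\tau(c) &\leftarrow& \ready_\tau(1),\ \run_{\bar c}(1),\
      \seal_\tau(l+1)\\
C_6 & \seal_\tau(l) &\leftarrow& \guard_\tau(l,0),\ \guard_\tau(l,1)\\
C_7 & \run_\tau(l) &\leftarrow& \mem_\tau(l,0),\ \mem_\tau(l,1)\\
C_8 & \ready_\tau(l) &\leftarrow& \load_\tau(l),\ \ready_\tau(l+1)
\end{array}
\]
There is one clause $C_2$ for each support $S$ of $c$. For every claim $\tau=(j,b)$
the program also has the clauses
\[
\begin{array}{lrcl}
C_9 & \load_\tau(j) &\leftarrow& \seal_\tau(1)\\
C_{10} & \seal_\tau(j) &\leftarrow& \langle\mathit{next}_\tau\rangle\\
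C_{11} & \run_\tau(j) &\leftarrow& \mem_\tau(S)\\
C_{12} & \ready_\tau(j). &&
\end{array}
\]
There is one clause $C_{11}$ for each support $S$ of $\tau$. Here
$\mathit{next}_\tau$ stands for $\load_\sigma(1)$ if $\sigma$ is the claim after
$\tau$, and for the atom $\last$ if $\tau=(n,1)$. Finally, the program has the two
clauses
\[
\last\leftarrow\run_{(o,0)}(1),\qquad\qquad \ans\leftarrow\neg\load_{(1,0)}(1).
\]
}
\end{definition}

To analyze the program, we consider each subgoal on its own, with its history. The
{\em cost} of a subgoal is the number of nodes in its tree and in all the trees below
that tree. The subgoal {\em passes} if its tree has exactly one exit, and it
{\em fails} if the tree has none. A far ancestor passes, and a near ancestor fails,
at constant cost.

Under the left-most rule, the tree for a body $L_1,\ldots,L_r$ arises from the tree
for $L_1$ by attaching the tree for $L_2,\ldots,L_r$ at every exit. Suppose that each
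literal reached either passes or fails. Then the body passes if all its literals
pass, and fails otherwise. Its cost is at most the sum of the costs of the literals
up to the first one that fails. Observe also that $\langle B\rangle$ with history
$g$, where $B'$ does not occur in $g$, passes if $T(B,\,g\sharp B'\sharp)$ has an
exit, and fails otherwise.

\begin{definition}
{\em
A history $h$ {\em holds} the claim $\tau=(j,b)$ if
\begin{enumerate}
\item for every $l<j$, the atoms $\load_\tau(l)$, $\mem_\tau(r_l)$ and
$\guard_\tau(w_l)$ are far ancestors in $h$ and are not near ancestors, and
\item $h$ contains no atom of the form $\run_\tau(l)$, $\ready_\tau(l)$ or
$\mem_\tau(w_l)$.
\end{enumerate}
}
\end{definition}

\begin{lemma}[Replay]
\label{replay}
If $h$ holds $\tau$, then $\run_\tau(1)$ with history $h$ passes if $\tau$ is right
and fails if $\tau$ is wrong. Its cost is $O(n^2)$.
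\end{lemma}

\begin{proof}
Let $\tau=(j,b)$. For $1\leq l\leq j$ put
\[
h_l = h\ \run_\tau(1)\ \mem_\tau(w_1)\ \cdots\ \run_\tau(l-1)\ \mem_\tau(w_{l-1}).
\]
In $h_l$, for every $i<l$, the atom $\mem_\tau(r_i)$ is a far ancestor and
$\mem_\tau(w_i)$ is a near ancestor. We show by downward induction on $l$ that
$\run_\tau(l)$ with history $h_l$ has the stated outcome, at cost $O((j-l+1)n)$.

Let $l=j$. The body of a clause $C_{11}$ passes if all claims in its support are
right, and fails otherwise. The assertion follows from (S).

Let $l<j$, so that the only clause is $C_7$. Its literal $\mem_\tau(r_l)$ is a far
ancestor and passes. Its other literal, $\mem_\tau(w_l)$, is not an ancestor and is
resolved. In each clause $C_2$, the literal $\guard_\tau(w_l)$ is a far ancestor and
passes. By (S) the support contains a wrong claim about an earlier gate. The atom of
that claim is a near ancestor, so the body fails at constant cost, before its last
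literal is reached. In $C_3$, the literal $\ready_\tau(1)$ passes at cost $O(n)$,
because $\load_\tau(1),\ldots,\load_\tau(j-1)$ are far ancestors. The next literal is
$\run_\tau(l+1)$ with history $h_{l+1}$, and the induction hypothesis applies.
\end{proof}

\begin{example}
{\em
Let gate 1 be the constant 0, and let gate 2 be the NAND of gate 1 with itself. The
claim $\tau=(2,0)$ is wrong. Suppose that the history holds $\tau$. Then
$\run_\tau(1)$ passes over the far ancestor $\mem_\tau(1,0)$ and resolves
$\mem_\tau(1,1)$. The claim $(1,1)$ has no support, so only $C_3$ applies, and it
leads to $\run_\tau(2)$. The only support of $\tau$ calls $\mem_\tau(1,1)$, which is
now a near ancestor. So the replay fails.
}
\end{example}

\begin{theorem}
\label{circuit}
In the program of a circuit with $n$ gates, $\ans$ is true if the output is 1 and
undefined if the output is 0. The wide generalized LC-tree for $\ans$ under the
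left-most rule has size $O(n^4)$.
\end{theorem}

\begin{proof}
We describe one long history, the {\em spine}, and show that everything off the
spine is cheap. For $\tau=(j,b)$ let $\Sigma_\tau$ be the sequence
\[
\begin{array}{l}
\load_\tau(1)\ \mem_\tau(r_1)\ \star\ \cdots\
\load_\tau(j-1)\ \mem_\tau(r_{j-1})\ \star\ \load_\tau(j)\\[2pt]
\qquad \seal_\tau(1)\ \guard_\tau(w_1)\ \cdots\
\seal_\tau(j-1)\ \guard_\tau(w_{j-1})\ \seal_\tau(j)\ \star
\end{array}
\]
Each $\star$ abbreviates $\sharp B'\sharp$, where $B$ is the atom that comes next.
The spine is
\[
\ans\ \sharp\ \Sigma_{(1,0)}\ \Sigma_{(1,1)}\ \cdots\ \Sigma_{(n,1)}\ \last .
\]
Its atoms are distinct. Those other than $\ans$ and the primed atoms are called
{\em spine atoms}, and there are $O(n^2)$ of them. We give each spine atom, as its
history, the part of the spine that precedes it.

A prefix of the spine that contains all of $\Sigma_\sigma$ holds $\sigma$. It still
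does so after we append atoms whose subscript is a later claim. Every claim about a
gate $l<j$ comes before $\tau=(j,b)$. Hence Lemma~\ref{replay} applies to all calls
of $\run_c(1)$ and $\run_{\bar c}(1)$ that are made below through $C_4$ and $C_5$. It
also applies to the call made by $\last$.

Let $B$ be a spine atom and $B^+$ the next one. We claim that if $B^+$ passes or
fails, then $B$ does the same, and that the cost of $B$ exceeds that of $B^+$ by
$O(n^2)$. For $B=\load_\tau(j)$ and $B=\seal_\tau(j)$ this is immediate from $C_9$
and $C_{10}$. Two cases remain.

{\em Case 1: $B$ is $\load_\tau(l)$ or $\mem_\tau(r_l)$, with $l<j$.} For the subgoals
called beneath $B$ in the same tree, $\load_\tau(l)$ is a near ancestor, and
$\load_\tau(i)$ and $\mem_\tau(r_i)$ are far ancestors for all $i<l$. The spine up to
$B$ contains no atom $\guard_\tau(c)$ or $\mem_\tau(w_i)$. For these subgoals we
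obtain three facts in turn.
\begin{enumerate}
\item[(a)] $\ready_\tau(1)$ fails at cost $O(n)$. It passes over
$\load_\tau(1),\ldots,\load_\tau(l-1)$ and stops at $\load_\tau(l)$. Hence the
bodies of $C_3$ and $C_5$ fail at their first literal.
\item[(b)] For a claim $c$ about a gate $i\leq l$, the subgoal $\guard_\tau(c)$ passes
if $c$ is right and fails if $c$ is wrong, at cost $O(n^2)$. This follows from (a)
and from Lemma~\ref{replay} applied to $C_4$.
\item[(c)] For $i\leq l$, the subgoal $\mem_\tau(w_i)$ fails at cost $O(n^2)$. Its
clauses $C_2$ fail at the guard by (b), and $C_3$ fails by (a).
\end{enumerate}
If $B=\load_\tau(l)$, one of its two clauses fails by (c), and the other calls
$B^+=\mem_\tau(r_l)$. If $B=\mem_\tau(r_l)$, then $C_3$ fails by (a), and the guard of
each clause $C_2$ passes by (b). The right claims in a support give far ancestors,
which pass. The wrong ones give subgoals that fail by (c). By (S), exactly one
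clause reaches its last literal, which is $\langle B^+\rangle$.

{\em Case 2: $B$ is $\seal_\tau(l)$ or $\guard_\tau(w_l)$, with $l<j$.} Now
$\load_\tau(1),\ldots,\load_\tau(j-1)$ are all far ancestors, so $\ready_\tau(1)$
passes at cost $O(n)$. If $B=\seal_\tau(l)$, the body of $C_6$ consists of
$B^+=\guard_\tau(w_l)$ and $\guard_\tau(r_l)$, in some order. The latter passes at
cost $O(n^2)$, because its clause $C_4$ passes and its clause $C_5$ fails at
$\run_{w_l}(1)$. If $B=\guard_\tau(w_l)$, then $C_4$ fails, and $C_5$ passes its first
two literals and calls $B^+=\seal_\tau(l+1)$.

This proves the claim. By Lemma~\ref{replay}, $\last$ costs $O(n^2)$. It fails if the
output is 1 and passes if the output is 0. By the claim, $\load_{(1,0)}(1)$ has the
same outcome, at cost $O(n^4)$.

If the output is 1, the tree for $\ans$ is therefore successful. If the output is 0,
every tree rooted at a spine atom has exactly one exit. Take $\tau=(2,0)$. In the tree
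rooted at $\load_\tau(2)$, the branch to the exit replaces the far ancestor
$\load_\tau(1)$ by $u^*$. So this tree is undefined. The only exit of each enclosing
tree lies below the negative subgoal that opens the next one. Hence all enclosing
trees are undefined, including the top tree. Theorem~\ref{correct} now gives the
truth value of $\ans$.
\end{proof}

To pass from circuits to queries, we use the first-order form of the
P-completeness of circuit evaluation \cite{Lad75,Imm99}.

\begin{quote}
Let $q$ be a polynomial-time query on ordered databases. There are a number $d$ and
first-order formulas that define, for each ordered database $D$ and each tuple
$\bar a$, a circuit whose output is 1 if and only if $\bar a\in q(D)$. The gates are
the $d$-tuples of elements, in lexicographic order. The formulas specify the constant
gates and their values, the inputs of the NAND gates, and the output gate.
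\end{quote}

This circuit is the usual computation table of a Turing machine for $q$. A gate is
indexed by a time, a tape position, and a place in a fixed circuit for one table
cell. The first row lists the facts of $D$ and the tuple $\bar a$. Unused tuples are
constant gates.

\begin{theorem}
\label{main}
Let $q$ be a polynomial-time query on ordered databases. There are a function-free
program $P_q$, with a predicate $\ans$, and a constant $\kappa$ such that the
following hold for every ordered database $D$ with $N$ elements and every tuple
$\bar a$.
\begin{enumerate}
\item In the well-founded model of $P_q$ and $D$, the atom $\ans(\bar a)$ is true if
$\bar a\in q(D)$, and undefined otherwise.
\item The wide generalized LC-tree for $\ans(\bar a)$ under the left-most rule has
ground calls and at most $N^\kappa$ nodes.
\end{enumerate}
\end{theorem}

\begin{proof}
We express the program of Definition~\ref{program}, for the circuit just described,
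by finitely many clauses with variables. We put the bits of claims into the
predicate names, write each gate as $d$ variables, and add variables for $\bar a$ to
every atom. We split $C_2$ and $C_{11}$ according to the kind of gate and the bits of
the support, and $C_{10}$ according to the form of $\mathit{next}_\tau$. This leaves
finitely many schemes of the form
\[
A\leftarrow L_1,\ldots,L_r\qquad\mbox{for all values of the variables that satisfy }
\varphi .
\]
Each $\varphi$ is first-order, since it refers only to the formulas of the circuit
and to the lexicographic order.

Let $\bar X$ be the variables of $A$, and let $\bar Z=Z_1,\ldots,Z_t$ be the other
variables of the scheme. We replace the scheme by the clause
\[
A\leftarrow \dom(Z_1),\ldots,\dom(Z_t),\ \neg\mathit{no}_\varphi(\bar X,\bar Z),\
L_1,\ldots,L_r .
\]
Here $\mathit{no}_\varphi$ is defined by the usual nonrecursive program for
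$\neg\varphi$. That program has a new predicate for each subformula, and it binds
each quantified variable by a leading $\dom$ literal. On ground arguments, the
left-most rule evaluates it with ground calls and in polynomially many nodes. It
meets no loop, and its verdict does not depend on the history.

Suppose that a ground instance of $A$ is resolved with the new clause. The $\dom$
literals produce one branch for each value of $\bar Z$. The negative literal ends
that branch if $\varphi$ is false, and is deleted if $\varphi$ is true. So exactly one
branch survives for each clause of the ground program. Its remaining subgoals are
ground, and they have the same histories as in the ground program.

The tree for $\ans(\bar a)$ is thus the tree of Theorem~\ref{circuit}, with $n=N^d$,
in which each resolution step has been expanded into polynomially many nodes. This
proves (2). The two top trees have the same outcome, so (1) follows from
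Theorem~\ref{correct}.
\end{proof}

The true, the false and the undefined atoms of a fixed function-free program can be
computed in polynomial time \cite{VRS91}. So we may apply Theorem~\ref{main} to each
of these three queries.

\begin{corollary}
\label{cor-main}
Let $P$ be a function-free program and $p$ one of its predicates. There is a
function-free program with predicates $p_t$, $p_f$ and $p_u$ whose wide generalized
LC-trees under the left-most rule have polynomial size on ordered databases. The top
tree for $p_t(\bar a)$, $p_f(\bar a)$ or $p_u(\bar a)$ is successful if and only if
$P$ makes $p(\bar a)$ true, false or undefined, respectively.

Moreover, a query on ordered databases is computable in polynomial time if and only
if it is the set of true atoms of a predicate of some function-free program whose
wide trees for that predicate have polynomial size.
\end{corollary}

\section{Limits of Loop Cutting}

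Theorem~\ref{main} uses wide cutting, leaves non-answers undefined, and assumes that
database facts are true or false. We now show that the first two features are needed
unless $\mathrm{P}=\mathrm{NC}$, and that the third is needed unconditionally.

The first two limitations come from one parallel algorithm, which does not build
the tree and does not know the computation rule. It approximates the model $W_s$ of
Definition~\ref{phi}. This model ignores large proofs, so in general it differs from
$\WF$. We show that it is nevertheless right about every atom that has a narrow tree
of size at most $s$.

\begin{lemma}
\label{bounded}
Suppose that $A$ has a narrow generalized LC-tree of size at most $s$. If $W_s$
contains $A$ or $\neg A$, then that literal is the verdict of the top tree.
\end{lemma}

\begin{proof}
Let $T(B,h)$ be any tree in the generalized tree. Suppose that $B$ has finite
$s$-level $k$, and that every root ancestor in $h$ has greater $s$-level. We show by
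induction on $k$ that the verdict of $T(B,h)$ is the literal for $B$ in $W_s$.

The atom $B$ is not a root ancestor in $h$. Since cutting is narrow, rule 2(b) is
therefore not used anywhere in this tree. The root ancestors of its subsidiary trees
are those of $h$ together with $B$. So the induction hypothesis applies to every
subsidiary tree whose root atom has $s$-level less than $k$.

If $B\in I_k$, then $B$ has a tight proof whose negative leaves are in $I_{k-1}$. On
the branch that follows this proof, every subsidiary tree is failed, by induction.
So the branch ends at a success leaf.

Let $\neg B\in I_k$, and suppose that some branch ends at an exit. By
Lemma~\ref{branches}(1) it yields a proof of $B$ of size at most $s$. This proof has a
leaf $\neg C$ with $C\in I_{k-1}$. By induction the subsidiary tree for $C$ is
successful, so the branch fails. This contradiction shows that the tree is failed.
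\end{proof}

The last step is where wide cutting differs. There a branch may reach an exit by
cutting positive subgoals, and then it need not contain a small proof.

Next we approximate $W_s$ in few rounds. Put $J_0=\emptyset$. Given $J_i$, form the
directed graph on the ground literals that has an edge from $K$ to $L$ whenever
$L\in\Phi_s(J_i\cup\{K\})$. Let $J_{i+1}$ consist of the literals in $\Phi_s(J_i)$
and all literals reachable from them.

\begin{lemma}
\label{rounds}
We have $J_i\subseteq W_s$ for all $i$. If $A$ has a wide or narrow generalized
LC-tree of size at most $s$ whose top tree has a verdict, then this verdict is in
$J_r$, where $r=\lfloor\log_2 s\rfloor+1$.
\end{lemma}

\begin{proof}
Assume that $J_i\subseteq W_s$. Since $\Phi_s$ is monotone and fixes $W_s$, we have
$\Phi_s(J_i)\subseteq W_s$, and every edge that starts in $W_s$ ends in $W_s$. Hence
$J_{i+1}\subseteq W_s$.

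For the second assertion, form a tree $V$ whose root is the top tree. The children
of a vertex of $V$ are its subsidiary trees that have verdicts. Label each vertex with
its verdict. By Lemma~\ref{step}, each label lies in $\Phi_s(J)$, where $J$ is the set
of labels of the children. The {\em weight} of a vertex is the number of vertices in
its subtree. We show by induction on $i$ that the label of every vertex of weight less
than $2^i$ is in $J_i$. This suffices, as $V$ has at most $s<2^r$ vertices.

For $i=0$ there is no such vertex. Let $v$ have weight less than $2^{i+1}$, and call
a vertex {\em heavy} if its weight is at least $2^i$. Each vertex in the subtree of
$v$ has at most one heavy child, and the labels of its other children are in $J_i$.
Descend from $v$ through heavy children until a vertex with no heavy child is
reached. The label of that vertex is in $\Phi_s(J_i)$. Going back up to $v$, the label
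of each heavy child has an edge to the label of its parent. So the label of $v$ is in
$J_{i+1}$.
\end{proof}

Recall that $\mathrm{AC}^k$ is the class of problems solved by logspace-uniform
circuits of polynomial size, unbounded fan-in and depth $O(\log^k N)$. We have
$\mathrm{AC}^2\subseteq\mathrm{NC}^3$. We use two known results. Directed
reachability is in $\mathrm{AC}^1$. So is every language accepted by an alternating
machine in logarithmic space with accepting computation trees of polynomial size
\cite{Ruz80,Ven91}.

\begin{theorem}
\label{parallel}
Let $P$ be a function-free program with a predicate $\ans$, and let $\kappa$ be a
constant. Suppose that, for every ordered database with $N$ elements and every tuple
$\bar a$, some computation rule gives a generalized LC-tree for $\ans(\bar a)$ that
has ground calls and size at most $N^\kappa$. Suppose also that, in each case,
\begin{enumerate}
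\item this tree is narrow, or
\item $\ans(\bar a)$ is true or false.
\end{enumerate}
Then the well-founded value of $\ans(\bar a)$ on ordered databases is computable in
$\mathrm{AC}^2$.
\end{theorem}

\begin{proof}
Put $s=N^\kappa$ and $A=\ans(\bar a)$, and compute $J_r$. Report {\em true} if
$A\in J_r$, {\em false} if $\neg A\in J_r$, and {\em undefined} otherwise.

If $A$ is true or false, the top tree has the correct verdict, by
Theorem~\ref{correct}. By Lemma~\ref{rounds} this verdict is in $J_r$. Its complement
is not, because $J_r\subseteq W_s$ and $W_s$ is consistent. If $A$ is undefined, then
the tree is narrow and has no verdict. By Lemma~\ref{bounded}, neither $A$ nor
$\neg A$ is in $W_s$, so neither is in $J_r$. The report is therefore correct.

There are polynomially many ground literals. To test whether one of them is in
$\Phi_s(I)$, it suffices to decide whether an atom has a proof of size at most $s$
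whose negative leaves belong to a given set. An alternating machine does this in
logarithmic space. It stores an atom and a size budget, guesses a ground clause,
divides the budget among the body literals, and branches universally over them. Its
accepting trees have polynomial size. So all the tests of a round can be made in
parallel in $\mathrm{AC}^1$, and the same is true of the reachability computation that
follows them. There are $r=O(\log N)$ rounds.
\end{proof}

\begin{corollary}
Assume that $\mathrm{P}\neq\mathrm{NC}$. Let $q$ be a query on ordered databases that
is P-complete under logspace reductions. Let $P$ be any function-free program whose
true $\ans$ atoms are the answers to $q$. Then no computation rule gives narrow trees
of polynomial size with ground calls for $\ans$. If $P$ makes all non-answers false,
the same holds for wide trees.
\end{corollary}

We turn to undefined facts. They arise whenever a program is used as a module whose
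input is computed by another program with negation. To make the lower bound stronger
we also allow tables.

\begin{definition}
{\em
In an {\em LC-tree with lookups}, any selected ground literal that is true or false
in the well-founded model may be settled in one step. A true literal is deleted, and
a false one makes the node a failure leaf.
}
\end{definition}

Lookups cover what the tables of SLTNF-resolution are designed to hold, namely true
answers and completed failures. We charge nothing for filling these tables.

Theorem~\ref{correct} remains valid with lookups. A successful branch now gives a
partial proof whose remaining leaves are true literals, so its root is true. An atom
that is not false has a tight proof containing no false literal. Neither a lookup nor,
by induction, a subsidiary tree can stop the branch that follows this proof. Hence all
verdicts are still correct. In the converse direction, the literals of the proof from
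(L1) are true, so a lookup only deletes them. The literals $B_i$ and $\neg C$ obtained
from (L2) are false, so none of them is looked up on a branch that reaches an exit.

Let $m\geq 2$, and let $E$ be the set of {\em input atoms} $e(i,j,k)$ with
$1\leq i,j,k\leq m$. The {\em path systems program} is the ground program with the
fact $g(1)$ and the clauses
\[
g(k)\leftarrow e(i,j,k),\ g(i),\ g(j).
\]
A set $\rho\subseteq E$ {\em generates} $m$ if $g(m)$ follows from this program when
the atoms of $\rho$ are added as facts. Raz and McKenzie \cite{RM99} proved that, for
some $\delta>0$, monotone circuits of fan-in two that decide whether $\rho$ generates
$m$ need depth $\Omega(m^\delta)$. A monotone formula of size $L$ can be converted into
one of depth $O(\log L)$ \cite{Weg83}. Hence monotone formulas for this function have
size $2^{\Omega(m^\delta)}$.

Let $Q$ be a ground program in which no input atom is a head. We write $Q_\rho$ for
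$Q$ with the inputs in $\rho$ undefined and the other inputs false. Formally, we add the
clause $x\leftarrow\neg x$ for each $x\in\rho$. In a tree, a selected $x\in\rho$ is
replaced by $u^*$ in one step. This abbreviates resolving $x$ and selecting $\neg x$ at
once, so Theorem~\ref{correct} still applies. If $Q$ is the path systems program, then
$g(m)$ is undefined in $Q_\rho$ exactly when $\rho$ generates $m$.

\begin{theorem}
\label{undefined}
There is an $\varepsilon>0$ such that the following holds for all large $m$. Let $Q$ be
any ground program in which no input atom is a head. Let $A$ be an atom that, for every
$\rho\subseteq E$, is undefined in $Q_\rho$ if and only if $\rho$ generates $m$. Then
every generalized LC-tree with lookups for $A$ and $Q_E$ has at least
$2^{m^\varepsilon}$ nodes, with wide or narrow cutting and under any computation rule.
\end{theorem}

\begin{proof}
First, if $\rho'\subseteq\rho$, then the well-founded model of $Q_\rho$ is contained in
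that of $Q_{\rho'}$. This follows by induction on the stages $I_k$. Every proof in
$Q_{\rho'}$ is a proof in $Q_\rho$, which takes care of the negative literals. A proof
that makes an atom true in $Q_\rho$ cannot use a clause $x\leftarrow\neg x$, because $x$
is undefined there. So it is also a proof in $Q_{\rho'}$, which takes care of the
positive literals. In particular, a lookup that is correct for $Q_E$ is correct for
every $Q_\rho$. Also, whenever $A$ is not undefined in $Q_\rho$, it has the same value
as in $Q_\emptyset$.

Let $G$ be a generalized tree for $A$ and $Q_E$. We read it as a formula of Kleene's
logic, in which the values are ordered by $f<u<t$, the connectives $\wedge$ and $\vee$
are minimum and maximum, and $\neg$ exchanges $f$ and $t$. For each input $x$ there is
a variable $y_x$. The formula $\psi(M)$ of a node $M$ is
\begin{itemize}
\item $t$ at an exit, and $f$ at a failure leaf;
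\item $u\wedge\psi(M')$ if rule 2(b) is applied at $M$ and $M'$ is the child;
\item $y_x\wedge\psi(M')$ if the input $x$ is selected at $M$ and $M'$ is the child;
\item $\neg\psi(M_0)\wedge\psi(M')$ if $M$ has a subsidiary tree with root $M_0$ and a
child $M'$;
\item the disjunction of the formulas of the children in all other cases.
\end{itemize}
The formula $\psi$ of the top root has $O(|G|)$ leaves.

For $\rho\subseteq E$, let $y_x$ be $u$ if $x\in\rho$ and $f$ otherwise. Evaluate $A$
in $Q_\rho$ with the same selections and lookups as in $G$. We claim that only nodes of
$G$ are needed, up to occurrences of $u^*$. We also claim that each tree visited is
successful, failed or undefined according as the formula of its root has value $t$,
$f$ or $u$. Both claims follow from Definition~\ref{lc} by induction over subsidiary
trees, provided that failure leaves of $G$ remain failure leaves. This is clear except
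at a leaf whose subsidiary tree is successful in $G$. The formula of that tree has
value $t$ when all variables are $u$. In Kleene's logic it then has value $t$ under
every assignment. By induction the subsidiary tree is still successful, as required.

By Theorem~\ref{correct} with lookups, $\psi$ computes the value of $A$ in every
$Q_\rho$. Negating $\psi$ if necessary, we obtain a formula whose value is $u$ if $\rho$
generates $m$, and $f$ otherwise. Push its negations to the leaves by De Morgan's laws.
Then replace each leaf $y_x$ by the Boolean variable ``$x\in\rho$'', each leaf $\neg y_x$
by 1, each constant $u$ or $t$ by 1, and each constant $f$ by 0. The result is a
monotone Boolean formula that has value 1 exactly when the Kleene formula does not have
value $f$. So it decides whether $\rho$ generates $m$. It has $O(|G|)$ leaves, and hence
$|G|=2^{\Omega(m^\delta)}$. Any $\varepsilon<\delta$ will do.
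\end{proof}

SLG-resolution evaluates the path systems program in polynomial time on these inputs,
because its tables also hold conditional answers. By Theorem~\ref{undefined}, no
rewriting of the program lets LC-trees match this with tables of true and false atoms
alone.

\section{Related Work}

The closest earlier work is that on SLT-resolution \cite{SLT} and SLTNF-resolution
\cite{SLTNF}. We take from these papers the two ancestor relations and the symbol
$u^*$. Wide cutting uses only the ancestor relation of SLT-resolution. That procedure
goes on to resolve a looping subgoal with the clauses its ancestors have not used,
whereas we stop at once. Both procedures, like linear tabling for positive programs
\cite{ZSS08}, rely on tables and iteration, and they evaluate the program as it is
given. The two relations are compared in \cite{SLTNF} by the cost of detecting a loop.
Our results compare them by the queries that they make tractable.

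Loop checks without tables have been studied for soundness, completeness and
termination. Tight derivations are due to Van Gelder \cite{VG89}, and Bol, Apt and Klop
\cite{BAK91} give a systematic account for positive programs. The SLX procedure
\cite{ADP95} keeps local and global ancestors in order to handle negation. The rewrite
system of Lin and You \cite{LY02} assigns values to loops according to their signs.
Stopping at the first repetition is also the principle of first cycle games
\cite{EM79,AR14}. Theorem~\ref{correct} belongs to this tradition, and we claim no
novelty for it. We know of no earlier result showing that such a check suffices for the
polynomial-time evaluation of all polynomial-time queries.

It is known that the well-founded semantics expresses the fixpoint queries
\cite{VG93}, and hence all polynomial-time queries on ordered databases \cite{Imm99}.
That result says nothing about the size of a top-down search. Shapiro \cite{Sha84}
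related the size of derivations to alternating machines. Jones, Bhaskar, Kop and
Simonsen \cite{JBKS20} study a question like ours for functional programs without data
constructors. Those programs express all of polynomial time, but the ones that run in
polynomial time without a cache solve only problems in polylogarithmic space.
Theorem~\ref{main} shows that, for logic programs, a loop check can take the place of
the cache.

Theorem~\ref{parallel} extends to negation and loop cutting the theorem of Ullman and
Van Gelder \cite{UVG88} that positive programs with polynomial-size proofs are in NC.
It uses Ruzzo's theorem \cite{Ruz80} as a subroutine, and the rounds of
Lemma~\ref{rounds} follow the idea of parallel tree contraction \cite{MR85}. The
additional ingredient is the bounded model $W_s$. It lets the algorithm disregard
large proofs, so that it never has to compute an unfounded set exactly. In
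Theorem~\ref{undefined} the combinatorial work is that of Raz and McKenzie
\cite{RM99}. Our part is the reduction from trees to monotone formulas.

\section{Conclusions and Further Work}

After a program transformation, a linear procedure needs neither tables nor answer
iteration to compute the well-founded model of a function-free program over an ordered
database in polynomial time. It is enough to cut loops against all ancestors and to
leave non-answers undefined. With the narrower ancestor relation of SLTNF-resolution,
or with two-valued answers, table-free trees of polynomial size with ground calls reach
only $\mathrm{AC}^2$. When facts may be undefined, either kind of cutting can need
exponential trees, even with tables of true and false atoms.

Three questions remain open. We do not know how far the bound $O(n^4)$ of
Theorem~\ref{circuit} can be reduced, or whether the transformation can be made
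goal-directed. We have not identified the exact subclass of $\mathrm{AC}^2$ captured by
narrow trees. Finally, between the two relations lie those that look back across a
limited number of negations. It would be interesting to know how many are needed to
capture polynomial time.

\begin{thebibliography}{99}

\bibitem{ADP95} J. J. Alferes, C. V. Dam\'asio and L. M. Pereira. A logic programming
system for nonmonotonic reasoning. {\em Journal of Automated Reasoning} 14:93--147,
1995.

\bibitem{AR14} B. Aminof and S. Rubin. First cycle games. arXiv:1404.0843, 2014.

\bibitem{BAK91} R. N. Bol, K. R. Apt and J. W. Klop. An analysis of loop checking
mechanisms for logic programs. {\em Theoretical Computer Science} 86:35--79, 1991.

\bibitem{CW96} W. Chen and D. S. Warren. Tabled evaluation with delaying for general
logic programs. {\em Journal of the ACM} 43:20--74, 1996.

\bibitem{EM79} A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff
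games. {\em International Journal of Game Theory} 8:109--113, 1979.

\bibitem{Imm99} N. Immerman. {\em Descriptive Complexity}. Springer, 1999.

\bibitem{JBKS20} N. D. Jones, S. Bhaskar, C. Kop and J. G. Simonsen. Cons-free programs
and complexity classes between LOGSPACE and PTIME. arXiv:2008.02932, 2020.

\bibitem{Lad75} R. E. Ladner. The circuit value problem is log space complete for P.
{\em SIGACT News} 7(1):18--20, 1975.

\bibitem{LY02} F. Lin and J.-H. You. Abduction in logic programming: a new definition
and an abductive procedure based on rewriting. {\em Artificial Intelligence}
140:175--205, 2002.

\bibitem{MR85} G. L. Miller and J. H. Reif. Parallel tree contraction and its
application. In {\em Proc. FOCS}, pages 478--489, 1985.

\bibitem{Prz89} T. C. Przymusinski. Every logic program has a natural stratification
and an iterated least fixed point model. In {\em Proc. PODS}, pages 11--21, 1989.

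\bibitem{RM99} R. Raz and P. McKenzie. Separation of the monotone NC hierarchy.
{\em Combinatorica} 19:403--435, 1999.

\bibitem{Ross92} K. A. Ross. A procedural semantics for well-founded negation in logic
programs. {\em Journal of Logic Programming} 13:1--22, 1992.

\bibitem{Ruz80} W. L. Ruzzo. Tree-size bounded alternation. {\em Journal of Computer
and System Sciences} 21:218--235, 1980.

\bibitem{Sha84} E. Y. Shapiro. Alternation and the computational complexity of logic
programs. {\em Journal of Logic Programming} 1:19--33, 1984.

\bibitem{SLTNF} Y.-D. Shen, J.-H. You and L.-Y. Yuan. Enhancing Global SLS-resolution
with loop cutting and tabling mechanisms. {\em Theoretical Computer Science}
328:271--287, 2004. arXiv:cs/0507035.

\bibitem{SLT} Y.-D. Shen, L.-Y. Yuan and J.-H. You. SLT-resolution for the well-founded
semantics. {\em Journal of Automated Reasoning} 28:53--97, 2002. arXiv:cs/0002016.

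\bibitem{TS86} H. Tamaki and T. Sato. OLD resolution with tabulation. In
{\em Proc. ICLP}, pages 84--98, 1986.

\bibitem{UVG88} J. D. Ullman and A. Van Gelder. Parallel complexity of logical query
programs. {\em Algorithmica} 3:5--42, 1988.

\bibitem{VG89} A. Van Gelder. Negation as failure using tight derivations for general
logic programs. {\em Journal of Logic Programming} 6:109--133, 1989.

\bibitem{VG93} A. Van Gelder. The alternating fixpoint of logic programs with negation.
{\em Journal of Computer and System Sciences} 47:185--221, 1993.

\bibitem{VRS91} A. Van Gelder, K. A. Ross and J. S. Schlipf. The well-founded semantics
for general logic programs. {\em Journal of the ACM} 38:620--650, 1991.

\bibitem{Ven91} H. Venkateswaran. Properties that characterize LOGCFL. {\em Journal of
Computer and System Sciences} 43:380--404, 1991.

\bibitem{Weg83} I. Wegener. Relating monotone formula size and monotone depth of
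Boolean functions. {\em Information Processing Letters} 16:41--42, 1983.

\bibitem{ZSS08} N.-F. Zhou, T. Sato and Y.-D. Shen. Linear tabling strategies and
optimizations. {\em Theory and Practice of Logic Programming} 8:81--109, 2008.

\end{thebibliography}

\end{document}
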